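# Asymptotic Security of Control Systems by Disclosure: Equilibria of a Repeated Signaling Game with Graded Reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system is asymptotically secure if a rational attacker almost surely stops attacking it. Sasahara, Sarıtaş, and Sandberg proposed to obtain this property by hiding the defender's reactions, and proved it for attackers restricted to pure strategies. This paper shows that the role of secrecy is reversed when the attacker may randomize and the reaction is graded. We use their system model with noisy measurements ordered by likelihood ratio. The attacker's utility is affine in the reaction, and attacks pay at the prior belief but not under the strongest reaction. The reaction law $\varphi$ is a smooth concave function of the defender's odds $z$, with $z\varphi(z)$ strictly convex. Reacting with intensity equal to the belief is an example. Under covert reaction, for every discount factor, every Bayesian Nash equilibrium has infinitely many attacks almost surely, and their expected number in $n$ steps is of order $\log n$. Suppose next that the attacker is myopic or the game is zero-sum, and that the defender publishes its measurement log on a prescribed set of dates. Then an equilibrium is asymptotically secure if and only if this set is infinite, however sparse it is. In these two cases, publishing every $T$ steps leaves a total number of attacks of order $\log T$ in probability.

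## I. Introduction

An operator who suspects an intrusion into a control system can rarely afford to shut the system down. A more realistic response is to scale a countermeasure to the strength of the evidence. The intruder then weighs the benefit of each attack against the suspicion it creates, and the outcome depends on what the intruder knows about that suspicion.

Sasahara, Sarıtaş, and Sandberg [1] asked in what way, and by how much, concealing the reactions improves resilience. They introduced *asymptotic security*, meaning that the attacker eventually behaves as a benign agent, and established it under covert reaction. Their analysis has four restrictions. Strategies are pure, the attacker is myopic, the hierarchy of beliefs is truncated, and the attacker is assumed to avoid detection. It also contains no comparison with an attacker who can follow the defender's belief. Whether covertness is the cause of asymptotic security was therefore left undecided.

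This paper decides the question for a class of graded reactions. The defender publishes its measurement log, and hence its belief, on a set $\mathcal D$ of dates. Covert reaction is the case $\mathcal D=\emptyset$. We consider all Bayesian Nash equilibria, with no restriction on memory or randomization. Under Assumptions 1–3 below, and for a prior at which attacks pay, the results are as follows.

1. Under covert reaction the attacker almost surely attacks infinitely often, and the expected number of attacks in $n$ steps is of order $\log n$ (Theorem 1).
2. If the attacker is myopic or the game is zero-sum, asymptotic security holds exactly when $\mathcal D$ is infinite (Theorem 2).
3. In the same two cases, disclosure with period $T$ leaves a total number of attacks of order $\log T$ in probability (Theorem 3).

The reason is a difference of orders. An attack made with probability $p$ moves the belief by about $p$, but moves the expected belief by only about $p^2$. An attacker who sees nothing acts on the expected belief. It approaches the break-even level slowly and never reaches it. An attacker who is occasionally shown the log acts on the realized belief. Its fluctuations either carry it across the break-even level or bring it there so fast that the attacks are summable.

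Later work by Sasahara and Sandberg [2], [3] extends asymptotic security to Markov dynamics through convergence of the belief. In economics, Cripps, Mailath, and Samuelson show that false reputations eventually vanish, whether beliefs are public [4] or private [5]. Cisternas and Kolb [6] compare feedback with no feedback in linear Markov equilibria of finite-horizon Gaussian signaling games. Like them, we express the sender's estimate of the belief through her own past actions. Ekmekci et al. [7] study manipulation of a public signal in a stopping game. Sugaya and Wolitzky [8] show that, under an identification condition, withholding signals does not improve the power rate at which discounted payoffs approach efficiency. Work on covert adversaries, such as [9], [10], bounds what can be done under an imposed detectability constraint. See also [11] for a game-theoretic critique of security by obscurity. To our knowledge, neither the logarithmic law nor the characterization by the disclosure schedule has appeared before.

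Section II describes the system and the game. Section III states the results and the lemmas behind them. Section IV applies them to the example of [1], and Section V concludes. The proofs are in the Appendix.

### Notation

We write $\mathbb N=\{1,2,\dots\}$, $x_{0:k}=(x_0,\dots,x_k)$, and $x^+=\max\{x,0\}$. The symbols $\mathrm{Prob}$ and $\mathbb E$ refer to the equilibrium law given that the sender is malicious. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the bound $\eta$, the utilities, and the discount factor introduced below. In the theorems and Proposition 2 they may also depend on the prior. They never depend on the equilibrium, the inputs, or $\mathcal D$.

## II. Control System with Scheduled Disclosure

### A. Motivating Example

In the networked system of [1], two processes are linked by a cheap channel that may be compromised and by a costly secure channel. Let the operator send a fraction $r$ of the real traffic over the secure channel, and raise $r$ as the residuals become more suspicious. Dummy traffic on the cheap channel hides $r$ from an intruder.

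The operator could also publish the residual log from time to time, for instance in an audit report. A clean report encourages the intruder, while a suspicious report shows that further tampering is pointless. We determine which effect prevails in the long run.

### B. System Description

We use the model of [1]. The sets of inputs, states, measurements, and actions are finite. At step $k=0,1,\dots$, both players see an exogenous input $u_k$. The *sender* chooses an action $a_k\in\mathcal A$, and the state is $x_k=\Sigma_k(u_{0:k},a_k)$. The *receiver* observes $y_k\in\mathcal Y$, drawn from a memoryless channel $\lambda_k(\cdot\,|\,x_k)$, and then chooses a reaction $r_k\in[0,1)$.

The action $0\in\mathcal A$ is benign. The other actions, of which there is at least one, are *attacks*. The sender is malicious with prior probability $\pi_0\in(0,1)$. Otherwise she is benign and always plays $0$. Suppressing the inputs, write
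$$
\lambda_k^a(y)=\lambda_k\big(y\,|\,\Sigma_k(u_{0:k},a)\big),\qquad \ell_k^a(y)=\lambda_k^a(y)/\lambda_k^0(y).
$$

**Assumption 1 (Noisy but Informative Measurement).** There is $\eta\in(0,1)$ such that the following hold for every $k$ and $u_{0:k}$.

1. $\lambda_k^a(y)\ge\eta$ for all $a$ and $y$.
2. $\mathcal Y$ has a total order, with largest element $\bar y$, in which every $\ell_k^a$ is nondecreasing. Moreover, $\ell_k^a(\bar y)\ge1+\eta$ for $a\ne0$.

The order may depend on $k$ and the inputs. With a single attack action, monotonicity is obtained simply by sorting $\mathcal Y$.

### C. Game Description

If the sender is malicious, the stage utilities of the sender and the receiver are
$$
\mathbf U^{\rm s}=g_a-w_ar,\qquad \mathbf U^{\rm r}=b_ar-g_a .
$$
If she is benign, the receiver's utility is $-C(r)$, where $C$ is the cost of a needless reaction.

**Assumption 2 (Players' Preference).** We have $g_0=0$ and $w_0=b_0=1$. For $a\neq0$, we have $0<g_a<w_a-1$ and $b_a\ge1$.

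Against a fixed reaction $r$, some attack is better than the benign action exactly when $r$ is below the *break-even reaction*
$$
r^*=\max_{a\ne0}\frac{g_a}{w_a-1}\in(0,1).
$$
Put $\bar w=\max_aw_a$ and $\bar b=\max_ab_a$. When $b\equiv1$, the receiver's choice depends only on its belief about the type. When $b=w$, the receiver loses exactly what the malicious sender gains. We call this the *zero-sum* case, since the remaining term $C(r)$ does not involve the malicious sender.

**Assumption 3 (Graded Reaction).** We have $C(r)=\int_0^r\varphi^{-1}$, where $\varphi:[0,\infty)\to[0,1)$ is a twice continuously differentiable bijection. With $\psi(z)=z\varphi(z)$, it satisfies
$$
\varphi'>0,\qquad\varphi''\le0,\qquad\psi''>0 .
$$

Let $\pi_k$ be the receiver's belief, before step $k$, that the sender is malicious. Let $L_k=\pi_k/(1-\pi_k)$ be the odds. The receiver's unique best reaction is
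$$
r_k=\varphi(Z_k),\qquad Z_k=L_{k+1}\,\mathbb E[b_{A_k}\mid u_{0:k},y_{0:k}].\tag{1}
$$
The basic example is $\varphi(z)=z/(1+z)$ with $b\equiv1$, for which $r_k=\pi_{k+1}$. We write $z_0=\pi_0/(1-\pi_0)$ and $z^*=\varphi^{-1}(r^*)$.

The two curvature conditions have a simple meaning. By the first, the mean of $\varphi(L_k)$ does not rise over time when the sender is benign. By the second, it does not fall when she is malicious.

The model also covers binary reactions with a secret threshold. Suppose that the cost of a needless reaction is never revealed to the sender and has distribution function $\varphi$. The receiver reacts when $Z_k$ exceeds this cost, and (1) is the probability that it does so.

### D. Equilibria under Scheduled Disclosure

A *disclosure schedule* is a commonly known set $\mathcal D\subseteq\mathbb N$. At the start of each step $t\in\mathcal D$, the sender is shown $y_{0:t-1}$. Apart from this, she observes only the inputs and her own actions. For $\mathcal D=\emptyset$, this is the covert information structure of [1].

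The malicious sender may randomize. Her discount factor is $\delta\in[0,1)$, and $\delta=0$ is the myopic case.

**Definition 1 (Equilibrium).** A behavior strategy $\sigma$ of the malicious sender and a reaction rule form an *equilibrium* if the following hold.

1. The reactions satisfy (1), with beliefs computed from $\sigma$ by Bayes' rule.
2. At every information set of every step $k$ reached with positive probability, $\sigma$ maximizes the conditional expectation of $\sum_{t\ge k}\delta^{t-k}(g_{A_t}-w_{A_t}r_t)$.

Every measurement history has positive probability, so Bayes' rule always applies. Reactions affect neither the measurements nor the sender's observations. Hence (1) is also optimal for a forward-looking receiver.

**Proposition 1 (Existence).** Under Assumptions 1–3, an equilibrium exists for every $\mathcal D$ and $\delta$.

*Remark (overt reaction).* Suppose that there is one attack action and that the sender sees the graded reactions (1) instead of the log. If an attack has positive conditional probability at step $k$, then $r_k$ reveals the likelihood ratio of $y_k$. Otherwise $y_k$ does not enter the posterior. By induction, logs that produce the same reactions produce the same posterior on the type and past actions, and so the same continuation. The log thus tells the sender nothing further of use, and every equilibrium with overt reaction is an equilibrium for $\mathcal D=\mathbb N$.

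## III. Analysis: Asymptotic Security

### A. Definition of Asymptotic Security

Let $N_n=\#\{k<n:A_k\ne0\}$, and let $N_\infty$ be the total number of attacks.

**Definition 2 (Asymptotic Security).** An equilibrium is *asymptotically secure* if $\mathrm{Prob}(N_\infty<\infty)=1$.

This is the requirement of [1] that the action converge almost surely to the benign one. The rate in our results is
$$
\gamma=\frac1{\log(1+\kappa)},\qquad 
\kappa=\begin{cases}\bar w-1,&b\equiv1,\\ (\bar w-1)\,\bar b^{\,2}\eta^{-4},&\text{otherwise.}\end{cases}
$$

### B. Perpetual Attacks under Covert Reaction

**Theorem 1 (Logarithmic Law).** Let Assumptions 1–3 hold, and let $z_0<z^*$ and $\mathcal D=\emptyset$. For every $\delta\in[0,1)$, every equilibrium satisfies
$$
\liminf_{n\to\infty}\frac{N_n}{\log n}\ge\gamma\quad\text{almost surely},\qquad \mathbb E[N_n]\le K\log(2n)\quad(n\ge1).
$$
Moreover, $\mathbb E[\varphi(L_k)]$ increases strictly to $r^*$, the belief converges almost surely to a limit below one, and the sender's strategy is not pure.

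For $\varphi(z)=z/(1+z)$, both ingredients of the argument in [1] are therefore true in equilibrium. The estimated belief increases, and the attacker avoids detection. Nevertheless, the attacks never end. This does not contradict the theorem of [1], which concerns pure strategies and finitely many reactions. In the present game its conclusion fails in every equilibrium.

### C. Asymptotic Security by Disclosure

With disclosure, an attack also affects the play that follows later reports. We control this effect in two cases.

**Assumption 4 (Myopic Sender or Zero-Sum Game).** Either $\delta=0$ or $b=w$.

The dates in $\mathcal D$ cut time into *blocks*. If $\mathcal D$ is finite, the last block is infinite. The main result is the following.

**Theorem 2 (Characterization of Asymptotic Security).** Let Assumptions 1–4 hold, and let $z_0<z^*$. For every schedule $\mathcal D$ and every equilibrium,
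$$
\text{the equilibrium is asymptotically secure}\iff\mathcal D\text{ is infinite}.
$$
Moreover, the expected number of finite blocks that contain an attack is at most $K$, uniformly over all schedules.

In particular, $\mathbb E[N_\infty]\le K$ for $\mathcal D=\mathbb N$. The next theorem interpolates between this case and Theorem 1.

**Theorem 3 (Periodic Disclosure).** Under the hypotheses of Theorem 2, let $\mathcal D=\{T,2T,\dots\}$. For every equilibrium, every $s\ge1$, and every $\gamma'\in(0,\gamma)$,
$$
\mathrm{Prob}\big(N_\infty\ge s\log(2T)\big)\le\frac K{\sqrt s},\qquad 
\mathrm{Prob}\big(N_\infty\le\gamma'\log T\big)\le K\,T^{\gamma'/\gamma-1}.
$$

A comparison of discounted payoffs would not reveal these effects.

**Proposition 2 (Price of Disclosure).** Let Assumptions 1–3 hold, with $b=w$ and $\delta>0$. The receiver's ex ante payoff, discounted by $\delta$, has the same value $J(\mathcal D)$ in all equilibria. For $\mathcal D\neq\emptyset$,
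$$
0\le J(\emptyset)-J(\mathcal D)\le K\delta^{\min\mathcal D}.
$$

In the zero-sum case, permanent secrecy thus maximizes the discounted payoff and yet forfeits asymptotic security. An infinite schedule that starts late restores security at an arbitrarily small discounted cost.

### D. The Sender's Margin

The theorems follow from three lemmas about a single block. Fix an equilibrium and a block of length $T\le\infty$. Condition on the log disclosed at its start and on the whole input sequence. Restart the clock and the count $N_k$ at the start of the block, and let $z$ be the odds at that time. The lemmas require Assumptions 1–3, and also Assumption 4 if $T<\infty$.

The sender sees no measurement during the block. Her actions therefore form a random *plan* $a=(a_k)_{k<T}$ with some law $\nu$, and given the plan the measurements have the product law $P_a=\bigotimes_k\lambda_k^{a_k}$. We write $E_a$ for expectation under $P_a$, and $E_0$ for the plan with no attack. Let $Q$ be the joint law of the plan and the measurements. Define the *margin*, its mean, and the attack probability by
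$$
v_k(a)=r^*-E_a[\varphi(L_k)],\qquad V_k=\int v_k\,d\nu,\qquad m_k=\nu(a_k\ne0).
$$

**Lemma 1 (Persistence of Margin).** For $k<T$ and $\nu$-almost every plan $a$, the following hold.

(a) If $a_k=0$, then $v_{k+1}(a)\ge v_k(a)$.

(b) If $a_k\ne0$, then $v_{k+1}(a)\ge v_k(a)^+/(1+\kappa)$.

(c) $V_k\le Km_k$.

A rational attack never uses up the whole margin, and a positive mean margin forces further attacks.

**Lemma 2 (Decay of Margin).** If $z\ge z^*$, no attack occurs in the block. If $z<z^*$, then $V_k$ is positive and strictly decreasing, and for every integer $n$ with $1\le n\le T$,
$$
V_0\,E_Q\big[(1+\kappa)^{-N_n}\big]\le V_n\le\frac K{zn},\qquad E_Q[N_n]\le\frac Kz\log(2n).
$$

For a finite block, we measure the distance to the break-even level at its two ends by
$$
d=\frac1z-\frac1{z^*},\qquad d'=\frac1{L_T}-\frac1{z^*}.
$$

**Lemma 3 (Fluctuation of Belief).** There are constants $d_0,c_1\in(0,1)$ with the following property. Let $T<\infty$ and $0<d\le d_0$, and put $n=\min\{T,1/d\}$. Then $m_k\le Kd$ for all $k<T$, and
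$$
Q\big(d'\le d-c_1d\sqrt n\big)\ge c_1 .
$$

A long block that starts just below the break-even level thus ends at or above it with probability bounded away from zero. This holds however the equilibrium correlates the attacks over time. Once the sender is shown such an outcome, she stops for good.

## IV. Example

Consider the binary system of [1]. An attack flips the state, and the measurement equals the state with probability $0.55$. The likelihood ratios are $9/11$ and $11/9$, so Assumption 1 holds with $\eta=0.2$. The sender's utility table in [1] equals $2+a-(1+2a)r$. Hence $g_1=1$, $w_1=3$, and $r^*=1/2$. The prior is $\pi_0=0.15$.

In [1], the receiver reacts when its belief exceeds a known threshold. Let the threshold instead be secret and uniform on $(0,1)$. Then $\varphi(z)=z/(1+z)$, $b\equiv1$, and $z^*=1$.

Under covert reaction, the estimated belief increases to $1/2$ without reaching it. For every discount factor and in every equilibrium, almost surely
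$$
N_n\ge(1-o(1))\log_3n .
$$

Now let $\delta=0$ and $\mathcal D=\mathbb N$, and consider a belief $\pi_k=1/2-\varepsilon$ with small $\varepsilon>0$. By Lemmas 1 and 3, the attack probability $p$ is positive and of order $\varepsilon$, so the sender is indifferent. The belief moves by $p(\ell-1)/4+O(\varepsilon^2)$, where $\ell$ is the observed likelihood ratio. The mean of $\ell-1$ is $4/99$ under attack and zero otherwise. Indifference therefore reads $2\varepsilon=3p/99+O(\varepsilon^2)$, so $p=66\varepsilon+O(\varepsilon^2)$.

One suspicious measurement then raises the belief by $11\varepsilon/3+O(\varepsilon^2)$, which exceeds $\varepsilon$. The sender sees this and never attacks again.

## V. Conclusion

For the graded reactions studied here, permanent concealment of the defender's belief prevents asymptotic security. Against a myopic attacker, or in the zero-sum game, the property holds exactly when the log is disclosed infinitely often. Under periodic disclosure in these cases, the total number of attacks is logarithmic in the period.

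Several cases are not covered. They include reaction laws outside Assumption 3, such as a known sharp threshold, and the sufficiency of disclosure when $\delta>0$ and $b\ne w$. Delayed or partial disclosure, and attacks with lasting effects on the state, also remain open.

## Appendix

### Preliminaries

We work in a block as in Section III-D. Conditioning on future inputs changes no current belief, because inputs are exogenous and strategies are causal. Bayes' rule gives
$$
L_k=z\int\prod_{i<k}\ell_i^{a_i}(y_i)\,\nu(da),\qquad Z_k=z\int b_{a_k}\prod_{i\le k}\ell_i^{a_i}(y_i)\,\nu(da).\tag{2}
$$
Both are nondecreasing in every measurement of the block, and $L_{k+1}\le Z_k\le\bar bL_{k+1}$. Since $\eta\le\ell_i^a\le1/\eta$, changing one measurement changes each integrand by a factor of at most $R=\eta^{-2}$. By Assumption 1, each $\lambda_k^a$ stochastically dominates $\lambda_k^0$.

Let $\mathcal F_k$ be generated by $Y_{0:k-1}$, and put
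$$
p_k=Q(A_k\neq0\mid\mathcal F_k),\qquad \rho_k(y)=\sum_{\alpha\in\mathcal A}Q(A_k=\alpha\mid\mathcal F_k)\,\ell_k^\alpha(y).
$$
Then $E_Q[p_k]=m_k$ and $L_{k+1}=L_k\rho_k(Y_k)$. The function $\rho_k$ is nondecreasing, has mean one under $\lambda_k^0$, and satisfies
$$
\eta\le\rho_k\le1/\eta,\qquad|\rho_k-1|\le p_k/\eta,\qquad\rho_k(\bar y)\ge1+\eta p_k.\tag{3}
$$
Under $Q$, the conditional law of $Y_k$ given $\mathcal F_k$ is $\rho_k\lambda_k^0$, and $dQ/dP_0=L_k/z$ on $\mathcal F_k$. Thus $L_k$ is a $P_0$-martingale and $1/L_k$ is a $Q$-martingale. The latter property also holds across blocks.

Concavity gives $z\varphi'(z)\le\varphi(z)\le1$. Also $(z^2\varphi')'=z\psi''\ge0$. Hence, for $s\ge1$,
$$
\varphi(sz)-\varphi(z)\le\log s,\qquad\varphi'(sz)\ge s^{-2}\varphi'(z).\tag{4}
$$

The next lemma handles the play after a disclosure. Its concavity step is the classical argument for zero-sum games with one informed player [12].

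**Lemma 4 (Continuation Value).** Let Assumptions 1–3 hold, with $b=w$ and $\delta>0$. Fix $t\in\mathcal D\cup\{0\}$ and the inputs before $t$. There is a function $H$ such that, in every equilibrium and after every log $y_{0:t-1}$, the sender's optimal continuation payoff is $H(L_t)$. For $z\le z'$,
$$
0\le H(z)-H(z')\le K\log(z'/z).
$$

*Proof.* Consider the game from date $t$, with expectations including future inputs. Its payoffs do not depend on the sender's earlier actions. For a sender strategy $\sigma$, let $\Lambda_k^\sigma$ be the likelihood ratio of the new measurements up to step $k$, multiplied by the posterior mean of $w_{A_k}$. It is affine under mixing of strategies, and $E_0[\Lambda_k^\sigma]\le\bar w$. Let
$$
\Phi(z)=\int_0^z\varphi=\max_r\{zr-C(r)\},
$$
and define
$$
W_\sigma(z)=\sum_{k\ge0}\delta^k\Big(zE^\sigma[g_{A_k}]-E_0[\Phi(z\Lambda_k^\sigma)]\Big),\qquad W=\sup_\sigma W_\sigma .
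$$

The function $W$ is concave. To see this, take $(z,\sigma)$, $(z',\sigma')$, and $s\in(0,1)$, and put $z''=sz+(1-s)z'$. Let $\sigma''$ mix $\sigma$ and $\sigma'$ with weights $sz/z''$ and $(1-s)z'/z''$. Convexity of $\Phi$ gives $W_{\sigma''}(z'')\ge sW_\sigma(z)+(1-s)W_{\sigma'}(z')$.

Since $\Lambda^2\varphi'(z\Lambda)\le\Lambda/z$, each function $W_\sigma(z)+Kz\log z$ is convex for $K=\bar w/(1-\delta)$. So is $W(z)+Kz\log z$. It follows that $W$ is differentiable and that $H=W'$ satisfies the stated inequalities.

Now fix an equilibrium and a log with odds $z$. Let $\sigma$ be the sender's continuation strategy, averaged over her earlier actions. Let $r$ be the continuation reaction rule, let $U$ be her optimal payoff against it, and put $\bar C=\sum_k\delta^kE_0[C(r_k)]$. This sum is finite because $C(r_k)\le z\Lambda_k^\sigma$.

The payoff of any $\sigma'$ against $r$ is
$$
\sum_k\delta^k\big(E^{\sigma'}[g_{A_k}]-E_0[\Lambda_k^{\sigma'}r_k]\big)\le U.
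$$
The formula for $\Phi$ therefore gives $W_{\sigma'}(z')\le z'U+\bar C$ for all $\sigma'$ and $z'$. Equality holds at $(\sigma,z)$, because $\sigma$ is optimal and $r_k=\varphi(z\Lambda_k^\sigma)$. Hence
$$
W(z')\le z'U+\bar C\quad\text{for all }z'>0,\qquad W(z)=zU+\bar C,\tag{5}
$$
and $U=W'(z)$. ∎

### Proof of Lemma 1

Part (a) is Jensen's inequality, since $\rho_k$ has mean one under $\lambda_k^0$. It holds for every plan, whether or not the plan is used.

For (b) and (c), we use the following deviation. After drawing $a_k$, the sender plays another action instead. She continues to the end of the block as if she had played $a_k$, and plays optimally afterwards. If this turns the plan $a$ into $a'$, her payoff after step $k$ changes by
$$
\Gamma=-\sum_{k<t<T}\delta^{t-k}w_{a_t}\big(E_{a'}[r_t]-E_a[r_t]\big)+\delta^{T-k}\big(E_{a'}[H(L_T)]-E_a[H(L_T)]\big).
$$
The last term is absent if $T=\infty$ or $\delta=0$. In equilibrium, the immediate gain plus the conditional mean of $\Gamma$ is nonpositive. Here the mean is over the later inputs and actions. Our bounds on $\Gamma$ hold for every continuation of the inputs, so they survive this averaging.

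*Part (b).* Let $a_k=\alpha\ne0$, and let $a^-$ be $a$ with this attack replaced by $0$. Monotonicity in (2) and Lemma 4 give $\Gamma\ge0$. Therefore $g_\alpha-w_\alpha E_a[r_k]\ge-E_{a^-}[r_k]$. Using $g_\alpha\le(w_\alpha-1)r^*$ and $r_k\ge\varphi(L_{k+1})$, we obtain
$$
0\le E_a[r_k]-E_{a^-}[r_k]\le(w_\alpha-1)\big(r^*-E_a[r_k]\big)\le(\bar w-1)\,v_{k+1}(a).\tag{6}
$$

Couple the measurements under $a$ and $a^-$ so that they differ only at step $k$, where the first is at least the second. Let $L\ge L^-$ and $Z\ge Z^-$ be the resulting values of $L_{k+1}$ and $Z_k$. By (2), we have $Z-Z^-\ge L-L^-$ and $Z\le\bar bRL^-$. Concavity and (4) give
$$
\varphi(Z)-\varphi(Z^-)\ge\varphi'(\bar bRL^-)(L-L^-)\ge(\bar bR)^{-2}\big(\varphi(L)-\varphi(L^-)\big).
$$
If $b\equiv1$, then $Z_k=L_{k+1}$ and no factor is lost. In both cases, (6) yields
$$
0\le I_k(a):=v_{k+1}(a^-)-v_{k+1}(a)\le\kappa\,v_{k+1}(a).\tag{7}
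$$
By (a), $v_{k+1}(a^-)\ge v_k(a)$. This proves (b).

*Part (c).* Let $\alpha$ attain the maximum defining $r^*$. For a plan with $a_k=0$, let $a^+$ be $a$ with $a_k$ replaced by $\alpha$. For $k\le t<T$, put $q_t=Q(A_k\ne0\mid\mathcal F_{t+1})$.

Changing $y_k$ affects only the integrands in (2) with $a_k\neq0$. It therefore multiplies $Z_t$ and $L_{t+1}$ by at most $1+\bar bRq_t$, where $q_t$ is evaluated before the change. By (4) and Lemma 4,
$$
E_{a^+}[r_t]-E_a[r_t]\le KE_a[q_t],\qquad E_a[H(L_T)]-E_{a^+}[H(L_T)]\le KE_a[q_{T-1}],
$$
the second bound being needed only when the last term of $\Gamma$ is present.

Also $Z_k\le L_k(1+\bar bp_k/\eta)$, so $r_k\le\varphi(L_k)+Kp_k$. The immediate gain from the deviation is thus
$$
(w_\alpha-1)\big(r^*-E_{a^+}[r_k]\big)-\big(E_{a^+}[r_k]-E_a[r_k]\big)\ge(w_\alpha-1)v_k(a)-KE_a[p_k+q_k].
$$
Integrate the equilibrium inequality over $\{a_k=0\}$. Since $E_Q[p_k]=E_Q[q_t]=m_k$ and $\delta<1$, we get $\int_{\{a_k=0\}}v_k\,d\nu\le Km_k$. The other plans contribute at most $m_k$ to $V_k$, because $v_k\le1$. ∎

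### Proof of Lemma 2

A change of measure gives
$$
V_k-V_{k+1}=\frac1zE_0\big[\psi(L_{k+1})-\psi(L_k)-\psi'(L_k)(L_{k+1}-L_k)\big].\tag{8}
$$
By strict convexity and (3), this is nonnegative, and it is positive if $m_k>0$.

Let $z\ge z^*$, and suppose that $k$ is the first step with $m_k>0$. Then $v_k(a)=V_k=r^*-\varphi(z)\le0$ for all $a$. Lemma 1(a),(b) give $v_{k+1}(a)\ge V_k$ for almost all $a$. This contradicts $V_{k+1}<V_k$.

Now let $z<z^*$. Lemma 1(a),(b) give
$$
v_k(a)\ge V_0(1+\kappa)^{-N_k}>0,\tag{9}
$$
which proves the lower bound on $V_n$. Define
$$
S_k=E_Q\big[L_kp_k^2\,;\,L_k\le2z^*\big].
$$
In (8), keep only the event $\{L_k\le2z^*,\ Y_k=\bar y\}$. Since $\psi''\ge c$ on $[0,2z^*/\eta]$, the bounds (3) yield
$$
V_k-V_{k+1}\ge\frac czE_0\big[L_k^2p_k^2\,;\,L_k\le2z^*\big]=cS_k.\tag{10}
$$

By (9) and Markov's inequality, $P_a(L_k>2z^*)\le r^*/\varphi(2z^*)<1$ for almost every plan. The Cauchy–Schwarz inequality and $E_Q[1/L_k]=1/z$ then give
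$$
cm_k\le Q(A_k\ne0,\ L_k\le2z^*)=E_Q[p_k\,;\,L_k\le2z^*]\le\sqrt{S_k/z}.\tag{11}
$$
Combining (10), (11), and Lemma 1(c), we find
$$
V_k-V_{k+1}\ge czm_k^2\ge czV_k^2>0.\tag{12}
$$
Thus $1/V_{k+1}\ge1/V_k+cz$, and $V_n\le K/(zn)$. For every $1\le j<T$, it follows from (12) that
$$
\sum_{j\le k<\min\{2j,T\}}m_k\le\Big(\frac{jV_j}{cz}\Big)^{1/2}\le\frac Kz .
$$
Summing over $j=1,2,4,\dots$ and using $m_0\le1\le z^*/z$ proves the last claim. ∎

### Proof of Lemma 3

Take $d_0<\min\{1,1/z^*\}$, to be decreased below. Then $z\in[z^*/2,z^*)$, $cd\le V_0\le Kd$, and $n\ge1$.

*Step 1: all margins are small.* For every $z'>0$,
$$
\varphi(z)+\varphi'(z)(z'-z)-\varphi(z')\le K\big[\psi(z')-\psi(z)-\psi'(z)(z'-z)\big].
$$
For $z'\le2z^*$, this follows by comparing second derivatives. For $z'>2z^*$, the left side is at most $\varphi'(0)(z'-z)$. The bracket divided by $z'-z$ is increasing in $z'$ and is at least $c$ at $z'=2z^*$, which proves the inequality there too.

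Put $z'=L_k$ and apply $E_0$. By (8),
$$
\varphi(z)-E_0[\varphi(L_k)]\le Kz(V_0-V_k)\le Kd.
$$
Monotonicity gives $E_a[\varphi(L_k)]\ge E_0[\varphi(L_k)]$. Hence
$$
v_k(a)\le Kd\qquad\text{for all plans }a\text{ and all }k\le T.\tag{13}
$$

*Step 2: the attack probability is of order $d$.* Let $a_k=\alpha\ne0$. The quantity in (7) equals
$$
I_k(a)=E_a\Big[\mathrm{Cov}_{\lambda_k^0}\big(\ell_k^\alpha,\ \varphi(L_k\rho_k)\big)\Big].
$$
Both arguments of the covariance are nondecreasing in $y$. The covariance is therefore a sum of nonnegative terms indexed by pairs of measurements. Keep only the pair formed by the smallest and the largest. Assumption 1 and (3) give
$$
I_k(a)\ge\eta^4\varphi'(2z^*/\eta)\,E_a[L_kp_k\,;\,L_k\le2z^*].
$$
Integrate over $\{a_k\ne0\}$ and use (7) and (13). This gives $S_k\le Kd\,m_k$. By (11), $m_k^2\le KS_k$. Hence $m_k\le Kd$ and $S_k\le Kd^2$. Since (10) also gives $\sum_kS_k\le Kd$, we conclude that
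$$
\sum_{k<T}S_k\le Kd^2n.\tag{14}
$$
For $k<n$, we have $E_Q[N_k]\le Kdk\le K$. Lemma 1(c), (9), and Jensen's inequality then give
$$
m_k\ge cV_0(1+\kappa)^{-E_Q[N_k]}\ge cd\qquad(k<n).\tag{15}
$$

*Step 3: a stopped martingale.* Let $\tau$ be the first $k\le T$ with $L_k\notin[z^*/4,2z^*]$, and let $\tau=\infty$ if there is none. The process
$$
B_k=\frac1z-\frac1{L_{\min\{k,\tau\}}}
$$
is a $Q$-martingale. By (3), $|B_{k+1}-B_k|\le Kp_k\mathbf 1\{k<\tau\}$. Moreover, $|B_T|\ge c$ on $\{\tau\le T\}$. Therefore (14) gives
$$
E_Q[B_T^2]\le Kd^2n\le Kd,\qquad Q(\tau\le T)\le Kd.\tag{16}
$$
Since $L_\tau\ge\eta z^*/4$, optional stopping gives
$$
E_Q[1/L_k\,;\,\tau\le k]=E_Q[1/L_\tau\,;\,\tau\le k]\le Kd.
$$
By the Cauchy–Schwarz inequality and $S_k\le Kd^2$,
$$
E_Q[p_k\,;\,L_k\le2z^*,\ \tau\le k]\le Kd^{3/2}.
$$
Together with (11) and (15), this shows that, for small $d_0$,
$$
E_Q[p_k\,;\,k<\tau]\ge cd\qquad(k<n).\tag{17}
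$$

*Step 4: the fluctuation is not carried by rare events.* Put
$$
\xi_k=\mathbf 1\{Y_k=\bar y\}-Q(Y_k=\bar y\mid\mathcal F_k),\qquad\Xi=\sum_{k<n}\xi_k .
$$
The $\xi_k$ are bounded martingale differences, so $\|\Xi\|_4\le K\sqrt n$ by Azuma's inequality. On $\{k<\tau\}$,
$$
E_Q[\xi_k(B_{k+1}-B_k)\mid\mathcal F_k]=\frac{\lambda_k^0(\bar y)\,(\rho_k(\bar y)-1)}{L_k}\ge cp_k.
$$
Orthogonality of martingale differences, (17), and Hölder's inequality give
$$
cdn\le E_Q[\Xi B_T]\le\|\Xi\|_4\|B_T\|_{4/3}\le K\sqrt n\,\|B_T\|_1^{1/2}\|B_T\|_2^{1/2}.
$$
By (16), it follows that $\|B_T\|_1\ge cd\sqrt n$. Since $B_T$ has mean zero, $E_Q[B_T^+]\ge cd\sqrt n$. The Paley–Zygmund inequality and (16) now give $Q(B_T\ge cd\sqrt n)\ge c$.

Finally, $d'=d-B_T$ outside the event $\{\tau\le T\}$, whose probability is at most $Kd_0$. Decreasing $d_0$ completes the proof. ∎

### Proof of Theorem 1

There is one infinite block, with $z=z_0$. The bounds of Lemma 2 are uniform in the inputs, so they can be averaged over them. This gives the bound on $\mathbb E[N_n]$ and the claim about $\mathbb E[\varphi(L_k)]$. For $0<\gamma'<\gamma$, Markov's inequality gives
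$$
\mathrm{Prob}(N_n\le\gamma'\log n)\le n^{\gamma'/\gamma}\,\mathbb E\big[(1+\kappa)^{-N_n}\big]\le Kn^{\gamma'/\gamma-1}.\tag{18}
$$
The right side is summable along $n=2^j$. The Borel–Cantelli lemma and monotonicity of $N_n$ give $\liminf N_n/\log n\ge\gamma'$ almost surely. Let $\gamma'\uparrow\gamma$.

Lemma 1(c) and (12) give $m_k>0$ and $\sum_km_k^2<\infty$. Hence $0<m_k<1$ for all large $k$, given the inputs, and the strategy is not pure.

The positive martingale $1/L_k$ converges almost surely. Changing finitely many measurements does not affect the event $\{L_k\to\infty\}$. By Kolmogorov's zero–one law, its $P_a$-probability is zero or one. For almost every plan, $E_a[\varphi(L_k)]<r^*<1$ for all $k$ by (9), so this probability is zero. Thus $\lim_k\pi_k<1$ almost surely. ∎

### Proof of Theorem 2

*Necessity.* Let $\mathcal D$ be finite, and let $t$ be the start of the last block. Since $\mathbb E[1/L_t]=1/z_0>1/z^*$, the event $\{L_t<z^*\}$ has positive probability. On this event, Lemma 2 gives $E_Q[(1+\kappa)^{-N_n}]\to0$, so there are almost surely infinitely many attacks. This direction does not use Assumption 4.

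*A potential function.* Put $n_0=c_1^{-2}$, and decrease $d_0$ so that $d_0\le1/n_0$. Let $c_2=\min\{c_1,\eta^{n_0}\}$, and define
$$
f(d)=\begin{cases}2/c_2+\sqrt{\min\{d,d_0\}},&d>0,\\0,&d\le0,\end{cases}\qquad F(z)=f\Big(\frac1z-\frac1{z^*}\Big)+\frac1{\sqrt z}.
$$
We claim that every finite block satisfies
$$
F(z)-E_Q[F(L_T)]\ge c\,\omega,\qquad\omega:=\min\{1,d^+T\}.\tag{19}
$$
If $d\le0$, both sides vanish by Lemma 2. Let $d>0$. The process $L_k^{-1/2}$ is a $Q$-supermartingale, so the second term of $F$ does not increase in mean. There are three cases.

*Case 1: $d\le d_0$ and $Q(d'\le0)>0$.* Then $Q(d'\le0)\ge c_2$. For $T\ge n_0$ this follows from Lemma 3. For $T<n_0$ it holds because every string of measurements has probability at least $\eta^{n_0}$. Thus
$$
f(d)-E_Q[f(d')]\ge\frac2{c_2}-(1-c_2)\Big(\frac2{c_2}+1\Big)\ge1 .
$$

*Case 2: $d\le d_0$ and $Q(d'\le0)=0$.* Lemma 3 forces $T<n_0$ and gives $Q(d'\le(1-c_1)d)\ge c_1$. Since $E_Q[d']=d$,
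$$
f(d)-E_Q[f(d')]\ge\sqrt d-E_Q\big[\sqrt{d'}\big]=\frac{E_Q\big[(\sqrt{d'}-\sqrt d)^2\big]}{2\sqrt d}\ge c\sqrt d\ge\frac{c\,dT}{n_0}.
$$

*Case 3: $d>d_0$.* Here $f(d)$ is the maximum of $f$. Also $V_0\ge c$, so $p_0=m_0\ge c$ by Lemma 1(c). By (3),
$$
E_Q\big[L_1^{-1/2}\big]=z^{-1/2}\Big(1-\tfrac12\sum_y\lambda_0^0(y)\big(\sqrt{\rho_0(y)}-1\big)^2\Big)\le(1-c)z^{-1/2}.
$$
Since $z<z^*$, the second term of $F$ falls in mean by at least a constant. This proves (19).

*Sufficiency.* Let $\omega_j$ be the value of $\omega$ in the $j$th finite block. Since $F\ge0$, summing (19) gives
$$
\sum_j\mathbb E[\omega_j]\le KF(z_0).\tag{20}
$$
Every finite block also satisfies
$$
Q(N_T>0)\le K\omega,\qquad E_Q[N_T]\le K\omega\,z^{-1}\log(2T).\tag{21}
$$
Indeed, there is no attack if $d\le0$. If $0<d\le d_0$ and $dT\le1$, Lemma 3 gives $E_Q[N_T]\le KdT=K\omega$, and $z^{-1}>1/z^*$. In all other cases $\omega\ge d_0$, so the first bound is trivial and the second follows from Lemma 2.

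By (20) and (21), the expected number of finite blocks containing an attack is at most $K$. If $\mathcal D$ is infinite, every block is finite, so $N_\infty<\infty$ almost surely. ∎

### Proof of Theorem 3

The derivation of (18) applies to the first block with $n=T$ and gives the second inequality.

For the first, the maximal inequality for the positive martingale $1/L_k$ gives
$$
\mathrm{Prob}\Big(\sup_k1/L_k>\sqrt s\Big)\le\frac1{z_0\sqrt s}.
$$
By (20) and (21), the attacks in blocks whose initial odds satisfy $1/z\le\sqrt s$ have expected total at most $K\sqrt s\log(2T)$. By Markov's inequality, this total reaches $s\log(2T)$ with probability at most $K/\sqrt s$. Adding the two probabilities proves the claim. ∎

### Proof of Proposition 1

Let $\delta>0$. Represent a sender strategy by its realization weights, that is, the products of its action probabilities along finite histories. These form a compact convex subset of a countable product of intervals.

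Each reaction (1) is a continuous function of finitely many weights. By discounting, the ex ante payoff of $\sigma'$ against the reactions induced by $\sigma$ is jointly continuous in $(\sigma',\sigma)$. It is also affine in $\sigma'$. The best-response correspondence thus has a closed graph and nonempty convex values. On a nonempty compact convex subset of a Hausdorff locally convex space, such a correspondence has a fixed point [13]. Ex ante optimality implies optimality at every information set reached with positive probability.

For $\delta=0$, the reaction at step $k$ depends only on the strategy up to step $k$. Apply the same fixed-point theorem successively to the action probabilities of steps $0,1,2,\dots$. ∎

### Proof of Proposition 2

Let $W^{\mathcal D}$ be the function $W$ of Lemma 4 for $t=0$. By (5), the receiver's equilibrium payoff is
$$
-\pi_0U-(1-\pi_0)\bar C=-(1-\pi_0)W^{\mathcal D}(z_0),
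$$
which does not depend on the equilibrium. Disclosure enlarges the sender's strategy set, so $W^{\mathcal D}\ge W^\emptyset$.

Conversely, take any strategy for $\mathcal D$ and replace its actions by $0$ from step $\min\mathcal D$ on. The result is feasible under covert reaction. The terms of $W_\sigma(z_0)$ before that step are unchanged, and the $k$th term is always bounded in absolute value by $K\delta^k$. Hence $W^{\mathcal D}(z_0)-W^\emptyset(z_0)\le K\delta^{\min\mathcal D}$. ∎

## References

[1] H. Sasahara, S. Sarıtaş, and H. Sandberg, "Asymptotic security of control systems by covert reaction: Repeated signaling game with undisclosed belief," in *Proc. 59th IEEE Conf. Decision and Control*, 2020, pp. 3243–3248. arXiv:2003.11576.

[2] H. Sasahara and H. Sandberg, "Asymptotic security by model-based incident handlers for Markov decision processes," in *Proc. 60th IEEE Conf. Decision and Control*, 2021.

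[3] H. Sasahara and H. Sandberg, "Asymptotic security using Bayesian defense mechanism with application to cyber deception," *IEEE Trans. Automatic Control*, 2024.

[4] M. W. Cripps, G. J. Mailath, and L. Samuelson, "Imperfect monitoring and impermanent reputations," *Econometrica*, vol. 72, 2004.

[5] M. W. Cripps, G. J. Mailath, and L. Samuelson, "Disappearing private reputations in long-run relationships," *J. Economic Theory*, vol. 134, 2007.

[6] G. Cisternas and A. Kolb, "Signaling with private monitoring," arXiv:2007.15514, 2020.

[7] M. Ekmekci, L. Gorno, L. Maestri, J. Sun, and D. Wei, "Learning from manipulable signals," *American Economic Review*, vol. 112, 2022. arXiv:2007.08762.

[8] T. Sugaya and A. Wolitzky, "Nonrecursive dynamic incentives: A rate of convergence approach," *Theoretical Economics*, 2025.

[9] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Selected Areas in Communications*, vol. 31, 2013.

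[10] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in discrete-time in presence of a covert adversary," arXiv:2601.20022, 2026.

[11] I.-U. Park and S. Park, "The false allure of 'security by obscurity': A game-theoretic approach," arXiv:2610.12858, 2026.

[12] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[13] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. American Mathematical Society*, vol. 3, 1952.
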